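# When is the running loss an upper bound? Step-size thresholds for minibatch epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epoch of a minibatch gradient method yields, at no cost, the sum of the batch losses met along the way. CMA Light uses this running loss in place of the objective, and its authors observe that it often overestimates the true value. We ask when this is guaranteed. For $P$ possibly non-convex $L$-smooth components and step $\zeta$, the running loss bounds the final loss from above for all problems and all orders if and only if $\zeta L\le4\sin^2\frac{\pi}{2P+2}$. For a random order and $P^{-2}\ll\zeta L\ll P^{-1}$, the worst-case failure probability is $\exp(-(1+o(1))\pi^2/(2\zeta LP))$. In expectation the threshold has order $P^{-1}$, and convexity does not improve it. For least squares it rises to $P^{-1/2}$, up to one logarithmic factor. Beyond the last two thresholds the bound can fail for every order simultaneously.

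## 1 Introduction

We study minibatch gradient methods for the finite-sum problem

$$\min_{w\in\mathbb R^n}f(w)=\sum_{i=1}^Pf_i(w),$$

where $f_i$ is the loss on the $i$-th batch of a training set. Incremental Gradient and Random Reshuffling visit each batch once per epoch, in a fixed and in a random order respectively. Evaluating $f$ after an epoch takes another pass over the data. It is therefore customary to report the *running loss* $\tilde f$, in which each batch is evaluated at the point where it was visited.

Coppola, Liuzzi and Palagi [1] base the acceptance test of CMA Light on $\tilde f$. They show that it is asymptotically exact along bounded sequences with vanishing steps. In their experiments they note that it often lies above the true objective, and they attribute this to the progress made during the epoch. The later method F-CMA [2] comes with an unsigned error bound $O(\zeta P^2)$ relative to the initial loss, assuming bounded gradients. The sign matters, because only an overestimate certifies that the new point belongs to a given level set.

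Related questions appear in online learning. For linear losses, Follow the Regularized Leader with a fixed regularizer has non-negative regret [3]. Its linearized version can have very negative regret on curved losses [4]. For non-smooth convex losses in exponential dimension, one-pass SGD can end with an empirical loss far above its population loss [5].

For smooth losses, analyses of Random Reshuffling control the size of the sampling bias [6, 7], recently for large steps as well [8, 9]. Liu [10] finds a threshold of order $P^{-1/2}$ for a different inequality, which concerns the norm of the expected epoch matrix of a quadratic problem. To our knowledge, the steps for which $\tilde f$ dominates the final loss have not been determined. This paper gives the following answer, where $c$ and $C$ are absolute constants.

| Components | Guarantee | Holds if | Can fail if |
|---|---|---|---|
| smooth | every order | $\zeta L\le4\sin^2\frac{\pi}{2P+2}$ | $\zeta L>4\sin^2\frac{\pi}{2P+2}$ |
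| smooth, convex or not | in expectation | $\zeta L\le\frac1{12(P+1)}$ | $\zeta L\ge C/P$ |
| least squares | in expectation | $\zeta L\le\frac c{\sqrt P\log P}$ | $\zeta L\ge800/\sqrt P$ |

We also find the exact exponent of the failure probability between the first two thresholds. None of the positive results depends on the dimension, the starting point or a variance bound.

Section 2 fixes the setting. Section 3 proves the bounds, and Section 4 builds instances on which every order fails. Section 5 states what remains open.

## 2 Initial assumptions and background

Let $P\ge2$. The first assumption is always in force. The second is used only in Section 3.3.

**Assumption 1.** Each $f_i$ is differentiable on $\mathbb R^n$, and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is a convex quadratic function.

We analyze the inner cycle of [1], run in an order $(i_1,\dots,i_P)$, that is, a permutation of $1,\dots,P$.

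> **Algorithm 1 (one epoch).** Given $w_0$ and $\zeta>0$, for $k=1,\dots,P$ set
> $$g_k=\nabla f_{i_k}(w_{k-1}),\qquad w_k=w_{k-1}-\zeta g_k.$$
> Return $w_P$ and $\tilde f=\sum_kf_{i_k}(w_{k-1})$.

We write

$$\Gamma=\tilde f-f(w_P),\qquad\lambda=\zeta L,\qquad t=\lambda(P+1),\qquad\lambda_P=4\sin^2\frac{\pi}{2P+2}.$$

Probabilities refer to a uniformly random order. Let $p(P,\lambda)$ be the supremum of $\Pr(\Gamma<0)$ over all dimensions, components and starting points with $\zeta L=\lambda$. Since $L$ may always be enlarged, a counterexample for one value of $\lambda$ serves for all larger values. All our counterexamples have convex, non-negative, coercive components, so they satisfy the assumptions of [1].

We use four classical inequalities.

- **Discrete Wirtinger inequality** [11]. If $S_0=S_{P+1}=0$, then $\sum_{k=0}^P\|S_{k+1}-S_k\|^2\ge\lambda_P\sum_{k=1}^P\|S_k\|^2$. Equality holds for $S_k=\sin\frac{\pi k}{P+1}$.
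- **First Lebedev–Milin inequality** [12, Ch. 5], in real form. If $U$ is uniform on $[0,1]$, then $\mathbb E\exp\big(\sum_{l=1}^mc_l\sqrt2\cos(\pi lU)\big)\le\exp\big(\frac12\sum_{l=1}^mlc_l^2\big)$.
- **Kolmogorov's lower bound** [13, Thm. 5.2.2]. For each $\gamma>0$ there are $x_\gamma,c_\gamma>0$ with the following property. Let $T$ be a sum of independent centered variables bounded by $b$, with variance $B>0$. If $x_\gamma\le x\le c_\gamma\sqrt B/b$, then $\Pr(T>x\sqrt B)\ge e^{-(1+\gamma)x^2/2}$.
- **Spectral gap of random transpositions** [14]. For a vector function $Y$ of the order, let $Y^{jk}$ be its value after exchanging positions $j$ and $k$. Then $\mathbb E\|Y-\mathbb EY\|^2\le\frac1{4P}\sum_{j,k}\mathbb E\|Y-Y^{jk}\|^2$.

For any sequence of vectors $g=(g_1,\dots,g_P)$, put $\|g\|^2=\sum_k\|g_k\|^2$ and

$$S_k(g)=\sum_{j\ge k}g_j,\qquad\mathcal E(g)=\|S_1(g)\|^2+\|g\|^2,\qquad\mathcal V(g)=\sum_{k=1}^P\|S_k(g)\|^2.$$

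For the gradients of Algorithm 1, $\zeta^2\mathcal V(g)$ is the forward deviation used by Mishchenko, Khaled and Richtárik [15].

**Lemma 1.** *We have $|\Gamma-\frac\zeta2\mathcal E(g)|\le\frac\zeta2\lambda\mathcal V(g)$. If all Hessians equal $LI$, then $\Gamma=\frac\zeta2(\mathcal E(g)-\lambda\mathcal V(g))$.*

*Proof.* Since $w_P-w_{k-1}=-\zeta S_k$, smoothness gives

$$f_{i_k}(w_{k-1})-f_{i_k}(w_P)=\zeta\langle g_k,S_k\rangle-r_k,\qquad|r_k|\le\tfrac12L\zeta^2\|S_k\|^2.$$

For Hessians $LI$, the remainder $r_k$ equals this bound. Sum over $k$ and use $2\sum_k\langle g_k,S_k\rangle=\mathcal E(g)$. ∎

The term $\|S_1\|^2$ in $\mathcal E$ reflects the progress invoked in [1]. The term $\|g\|^2$ is present even without progress, because each batch is scored just before it is fitted.

Visiting each batch exactly once is essential. Take $f_i(w)=\frac L2(w\pm1)^2$ with balanced signs and $w_0=0$, and sample with replacement. Then $\mathbb Ew_k^2=\lambda^2\sum_{r<k}(1-\lambda)^{2r}$. Hence $\mathbb E\tilde f=\frac1P\sum_k\mathbb Ef(w_{k-1})<\mathbb Ef(w_P)$ for every $\zeta>0$.

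## 3 Bounding properties of the running loss

### 3.1 Arbitrary orders

**Proposition 2.** *We have $p(P,\lambda)=0$ if and only if $\lambda\le\lambda_P$. For every order,*

$$f(w_P)\le\tilde f-\frac\zeta2\Big(1-\frac\lambda{\lambda_P}\Big)\mathcal E(g).\tag{1}$$

*Proof.* With $S_0=S_{P+1}=0$ we have $\mathcal E(g)=\sum_{k=0}^P\|S_{k+1}-S_k\|^2\ge\lambda_P\mathcal V(g)$. Lemma 1 now gives (1).

Conversely, put $S_k=\sin\frac{\pi k}{P+1}$, $g_k=S_k-S_{k+1}$, $w_0=0$ and $w_k=w_{k-1}-\zeta g_k$. In their natural order, the functions $f_k(w)=\frac L2(w-w_{k-1}+g_k/L)^2$ generate this trajectory. By Lemma 1, $\Gamma=\frac\zeta2(\lambda_P-\lambda)\mathcal V(g)$, which is negative when $\lambda>\lambda_P$. ∎

The proof also works for $P=1$. There $\lambda_1=2$, and (1) is the usual descent inequality of the gradient method.

### 3.2 Random orders

We reduce the sign of $\Gamma$ to a permutation statistic of Cramér–von Mises type. Define

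$$\xi_i=\nabla f_i(w_0)-\tfrac1P\nabla f(w_0),\qquad z=(\xi_{i_1},\dots,\xi_{i_P}),\qquad X=\frac{\mathcal V(z)}{(P+1)\|z\|^2},$$

with $X=0$ if $z=0$. The norm $\|z\|$ is not random, and $\lambda\mathcal V(z)=tX\|z\|^2$.

**Lemma 3.** *Let $\lambda>\lambda_P$ and $t\le1/12$.*

*(a) If $\Gamma<0$, then $X\ge1/t-11$.*

*(b) If $\mathbb E\Gamma<0$, then $\mathbb EX\ge1/t-11$.*

*(c) If all Hessians equal $LI$, $\nabla f(w_0)=0$ and $X>1/t+36$, then $\Gamma<0$.*

*Proof.* Put $v^2=\max\{\mathcal E(g),\lambda\mathcal V(g)\}$, $a_k=\nabla f_{i_k}(w_0)$ and $e=g-a$. From $\|e_k\|\le\lambda\|S_1(g)-S_k(g)\|$ we get

$$\|e\|\le\lambda\big(\sqrt P\,v+v/\sqrt\lambda\big)\le2\sqrt\lambda\,v.$$

Moreover $\lambda>\lambda_P\ge4/(P+1)^2$, so $2\sqrt\lambda\le t$. Using $\|S_k(e)\|\le\sqrt P\|e\|$, we obtain

$$\|e\|\le tv,\qquad\|S_1(e)\|\le2\sqrt t\,v,\qquad\sqrt{\lambda\mathcal V(e)}\le2tv.\tag{2}$$

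(a) By Lemma 1, $v^2=\lambda\mathcal V(g)>0$. Let $\beta=\|S_1(g)\|/v$. Then $\|z\|\le\|a\|\le(\sqrt{1-\beta^2}+t)v$. The constant sequence $a-z$ satisfies

$$\sqrt{\lambda\mathcal V(a-z)}\le\sqrt t\,\|S_1(a)\|\le(\sqrt t\,\beta+2t)v.$$

Apply the triangle inequality for $\sqrt{\mathcal V}$ to $g=z+(a-z)+e$, and then Cauchy–Schwarz:

$$1\le\sqrt{tX}\big(\sqrt{1-\beta^2}+t\big)+\sqrt t\,\beta+4t\le(1+t)\sqrt{t(X+1)}+4t.$$

Thus $t(X+1)\ge(1-5t)^2\ge1-10t$.

(b) Repeat the proofs of (2) and (a), replacing every squared norm by its expectation.

(c) Suppose $\Gamma\ge0$, so that $v^2=\mathcal E(g)$. Here $a=z$ and $S_1(g)=S_1(e)$. By (2), $\|g\|\ge(1-4t)v$ and $\|z\|\ge(1-5t)v$. Also $\sqrt{tX}\|z\|\le(1+2t)v$. Hence $tX\le\big(\frac{1+2t}{1-5t}\big)^2\le1+36t$, a contradiction. ∎

The constant $\pi^2/2$ in the next lemma is the tail exponent of the limiting Cramér–von Mises law [16]. We need it for finite $P$, uniformly over the vectors $\xi_i$.

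**Lemma 4.** *We have $\mathbb EX\le1/6$, and $\Pr(X\ge u)\le(u+2)e^{-\pi^2(u-17)/2}$ for all $u>0$.*

*Proof.* We may assume that $\Sigma=\sum_i\xi_i\xi_i^\top$ has trace one. Generate the order by sorting independent uniform variables $U_1,\dots,U_P$ on $[0,1]$, and set

$$N=\pi^2\int_0^1\Big\|\sum_i\xi_i\mathbf 1_{\{U_i\le x\}}\Big\|^2dx.$$

The spacings of the $U_i$ are independent of the order and have mean $1/(P+1)$. Since $\sum_i\xi_i=0$, this gives $\pi^2X=\mathbb E[N\mid\text{order}]$. Parseval's identity in the sine basis gives

$$N=\sum_{l\ge1}\frac{\|Y_l\|^2}{l^2},\qquad Y_l=\sum_i\xi_i\sqrt2\cos(\pi lU_i).$$

Hence $\mathbb EX=1/6$. Let $m=\lceil u\rceil$, and split $N=N'+N''$ into the terms with $l\le m$ and with $l>m$.

Let $\theta=m/(m+1)$, and let $G_l$ be independent standard Gaussian vectors. Apply the Lebedev–Milin inequality to each $U_i$, conditionally on the $G_l$:

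$$\begin{aligned}\mathbb Ee^{\theta N'/2}&=\mathbb E\exp\Big(\sqrt\theta\sum_{l\le m}\frac{\langle G_l,Y_l\rangle}l\Big)\le\mathbb E\exp\Big(\frac\theta2\sum_{l\le m}\frac{\langle G_l,\Sigma G_l\rangle}l\Big)\\&=\prod_{l\le m}\det(I-\theta\Sigma/l)^{-1/2}\le\prod_{l\le m}(1-\theta/l)^{-1/2}\le\sqrt{\frac m{1-\theta}}\le m+1.\end{aligned}$$

Next, $N''=\|\sum_iV_i\|^2$, where $V_i=(\xi_i\sqrt2\cos(\pi lU_i)/l)_{l>m}$. These vectors are independent and centered, and $\sum_i\|V_i\|^2\le2/m$. Symmetrize with independent random signs $s_i$, and use the same Gaussian linearization together with $\cosh x\le e^{x^2/2}$. This gives

$$\mathbb Ee^{mN''/32}\le\mathbb Ee^{m\|\sum_is_iV_i\|^2/8}\le\Big(1-\frac m4\cdot\frac2m\Big)^{-1/2}=\sqrt2.$$

Define $\alpha$ by $1/\alpha=1/\theta+16/m=1+17/m$. The inequalities of Jensen and Hölder give $\mathbb Ee^{\alpha\pi^2X/2}\le m+1$. Since $\alpha u\ge u-17$, Markov's inequality concludes the proof. ∎

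At confidence $1-\delta$, Lemma 4 bounds $X$ by $O(\log(2/\delta))$. The corresponding factor in the high-probability analysis of Yu and Li [17] is $\log^2(8P/\delta)$.

**Proposition 5.**

*(i) If $t\le1/12$, then $\mathbb E\tilde f\ge\mathbb Ef(w_P)$.*

*(ii) If $t\le1/28$, then $p(P,\lambda)\le t^{-1}\exp\big(-\frac{\pi^2}2(t^{-1}-28)\big)$.*

*(iii) If $\lambda P\to0$ and $\lambda P^2\to\infty$, then*

$$\log p(P,\lambda)\sim-\frac{\pi^2}{2\lambda P}.$$

*Proof.* Parts (i) and (ii) follow from Proposition 2 when $\lambda\le\lambda_P$, and from Lemmas 3 and 4 otherwise. It remains to prove the lower bound in (iii).

Let the $\xi_i$ be balanced signs, with one zero if $P$ is odd. Take $f_i(w)=\frac L2(w+\xi_i/L)^2$ and $w_0=0$. Put $c_k=\cos(\pi(k-\frac12)/P)$ and $T=\sum_kc_k\xi_{i_k}$. Summation by parts and Cauchy–Schwarz give

$$T^2\le\mathcal V(z)\sum_{k<P}(c_k-c_{k+1})^2\le\frac{\pi^2}{2P}\mathcal V(z)\le\frac{\pi^2(P+1)}2X.$$

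Condition on the unordered pairs $\{i_k,i_{P+1-k}\}$. Since $c_{P+1-k}=-c_k$, the variable $T$ becomes a sum of independent symmetric terms bounded by $2$. Its conditional variance is

$$B=\sum_{k\le P/2}c_k^2(\xi_{i_k}-\xi_{i_{P+1-k}})^2.$$

We have $\sum_{k\le P/2}c_k^2=P/4$, so $B\le P$ and $\mathbb EB\ge P/2$. For fixed $\gamma\in(0,1)$, the event $B\ge(1-\gamma)P/2$ therefore has probability at least $\gamma/2$. On this event we use Kolmogorov's bound with

$$x^2=\frac{\pi^2(P+1)}{(1-\gamma)P}\Big(\frac1t+36\Big).$$

It eventually applies, because $x\to\infty$ and $x/\sqrt P\to0$. If $T>x\sqrt B$, then $X>1/t+36$, and Lemma 3(c) gives $\Gamma<0$. Hence $p(P,\lambda)\ge\frac\gamma2e^{-(1+\gamma)x^2/2}$ eventually. Since $\gamma$ is arbitrary, (iii) follows. ∎

### 3.3 Least squares

We now add Assumption 2 and rescale so that $L=1$. The plan is to compare the epoch with gradient descent under additive noise, for which the expected gap can be computed.

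Let $F=f/P$, and let $H_i$ and $H$ be the Hessians of $f_i$ and $F$. Put

$$D_i=H_i-H,\qquad Q=I-\zeta H,\qquad\ell=1+\log P,\qquad\varepsilon=\zeta\ell\sqrt P.$$

Throughout this subsection, $\varepsilon$ is below a small absolute constant, and $\lesssim$ and $O(\cdot)$ hide absolute constants. We write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$. The letter $A$ denotes any polynomial in $H$ with $\|A\|\le1$.

Since $0\preceq H_i\preceq I$, every deterministic vector $u$ satisfies

$$|D_{i_k}u|_2\le|H_{i_k}u|_2\le\|H^{1/2}u\|,\qquad\zeta\sum_{r\ge0}\|H^{1/2}Q^ru\|^2\le\|u\|^2,\qquad\zeta\|HQ^r\|\le\frac1{r+1}.\tag{3}$$

We use the exchange argument of [6, 7] in the following form. If $\sum_i\phi(i,\cdot)=0$, then

$$\mathbb E\phi(i_k,Y)=\frac1P\sum_j\mathbb E\big[\phi(i_k,Y)-\phi(i_k,Y^{jk})\big],\tag{4}$$

because $\mathbb E\phi(i_k,Y^{jk})=\mathbb E\phi(i_j,Y)$. If $Y$ depends only on $i_1,\dots,i_{k-1}$, only the terms with $j<k$ contribute.

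**Lemma 6.** *Let $j<k$, $m=k-j-1$ and $J=(I-\zeta H_{i_{k-1}})\cdots(I-\zeta H_{i_{j+1}})$. If the vectors $a,a'$ are functions of $(i_j,i_k)$, then*

$$|\mathbb E\langle a',(J-Q^m)a\rangle|\lesssim\zeta|a|_2|a'|_2,\qquad|(J-Q^m)a|_2+|(J^\top-Q^m)a|_2\lesssim\sqrt\zeta\,|a|_2.$$

*Proof.* For a unit vector $v_0$, put $v_r=(I-\zeta H_{i_r})v_{r-1}$ and $\alpha_r=|H_{i_r}^{1/2}v_{r-1}|_2$. Then $|v_r|_2^2\le|v_{r-1}|_2^2-\zeta\alpha_r^2$, so $\sum_{r\le P}\alpha_r^2\le1/\zeta$.

For $r<r'$, exchangeability gives $|H_{i_{r'}}v_{r-1}|_2\le\alpha_r$ and $|H_{i_r}v_{r'-1}|_2=|H_{i_{r'}}v_{r'-1}^{rr'}|_2\le\alpha_{r'}+\zeta$. All factors are non-expansive, and an exchange alters at most two of them. Therefore

$$|v_m-v_m^{rr'}|_2\le2\zeta(\alpha_r+\alpha_{r'})+\zeta^2,\qquad\text{and}\qquad|v_{r'-1}-v_{r'-1}^{rr'}|_2\le2\zeta\alpha_r.$$

The first bound and the spectral gap inequality give $|v_m-\mathbb Ev_m|_2^2\lesssim\zeta+P\zeta^4\lesssim\zeta$.

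Next, $v_m-Q^mv_0=-\zeta\sum_{r\le m}Q^{m-r}D_{i_r}v_{r-1}$. For a unit vector $u$, the second bound with (3) and (4) gives

$$|\langle u,\mathbb Ev_m-Q^mv_0\rangle|\le\zeta\sum_{r=1}^m\|H^{1/2}Q^{m-r}u\|\cdot\frac{2\zeta}P\sum_{r=1}^P\alpha_r\le2\zeta.$$

Both $Jv_0$ and $J^\top v_0$ have the law of $v_m$, so the lemma holds for deterministic $a,a'$.

Finally, the law of the order given $(i_j,i_k)$ is obtained from a uniform order by swapping the two prescribed indices into positions $j$ and $k$. This alters at most two factors of $J$, so it changes $J$ by at most $2\zeta$ in norm. The estimates therefore hold conditionally as well. ∎

Let $\bar w_0=w_0$ and $\bar w_k=\bar w_{k-1}-\zeta b_{k-1}$, where $b_k=\nabla F(\bar w_k)=Q^kb_0$. Define

$$\xi_i^k=\nabla f_i(\bar w_{k-1})-b_{k-1},\qquad s=\max_{1\le k\le P+1}|\xi^k_{i_1}|_2.$$

The deviation $x_k=w_k-\bar w_k$ starts at zero and satisfies

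$$x_k=(I-\zeta H_{i_k})x_{k-1}-\zeta\xi^k_{i_k}=Qx_{k-1}-\zeta\nu_k,\qquad\nu_k=\xi^k_{i_k}+D_{i_k}x_{k-1}.$$

Fix $m\le P$ and put $W_k=HQ^{2(m-k)}$. Telescoping $\langle x_k,W_kx_k\rangle$ and using (3), we obtain

$$|H^{1/2}x_m|_2^2=\sum_{k=1}^m\mathbb E\big[\zeta^2\langle\nu_k,W_k\nu_k\rangle-2\zeta\langle W_kQx_{k-1},\nu_k\rangle\big],\qquad\zeta\sum_{k=1}^m\|W_k\|\le\ell.\tag{5}$$

**Lemma 7.** *Let $\delta=\max_{m,j,k}|x_m-x_m^{jk}|_2$, $\eta=\delta+\max_m|H^{1/2}x_m|_2$ and $\mu_m=\mathbb Ex_m$. Then*

$$\delta\lesssim\zeta s,\qquad\eta\lesssim\sqrt{\zeta\ell}\,s,\qquad\|H^{1/2}\mu_m\|\lesssim\zeta\ell s,\qquad\|\mu_m\|\lesssim\zeta s\sqrt{\zeta m}.$$

*Moreover, for all indices and for $x=x_m$ or $x=x_m^{jk}$,*

$$|H_{i_r}Ax|_2\le\eta,\qquad|D_{i_r}Ax|_2\le2\eta.\tag{6}$$

*Proof.* The average of $|H_{i_{r'}}^{1/2}Ax_m|_2^2$ over $r'$ equals $|H^{1/2}Ax_m|_2^2\le|H^{1/2}x_m|_2^2$. Exchanging positions $r$ and $r'$ shows that $|H_{i_r}^{1/2}Ax_m|_2\le|H_{i_{r'}}^{1/2}Ax_m|_2+\delta$. Choosing the best $r'$ proves (6) for $x_m$, and relabelling positions proves it for $x_m^{jk}$.

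An exchange alters at most two steps of the recursion, each by at most $2\zeta(s+\eta)$ in $|\cdot|_2$. All steps are non-expansive, so $\delta\le4\zeta(s+\eta)$.

Put $C_i=\frac12(AD_i+D_iA)$. Then

$$\langle Ax,D_ix\rangle-\langle Ax',D_ix'\rangle=\langle x-x',C_i(x+x')\rangle.\tag{7}$$

By (4), (6) and (7), $|\mathbb E\langle Ax_{k-1},\nu_k\rangle|\le\delta(s+4\eta)$. Also $|\nu_k|_2\le s+2\eta$. Thus (5) gives $\eta\lesssim\sqrt{\zeta\ell}(s+\eta)$. Since $\zeta\ell\le\varepsilon$ is small, the bounds on $\eta$ and $\delta$ follow.

Finally, $\mu_m=-\zeta\sum_{k\le m}Q^{m-k}\mathbb E[D_{i_k}x_{k-1}]$. By (3) and (4),

$$|\langle u,\mu_m\rangle|\le\zeta\delta\sum_{r<m}\|H^{1/2}Q^ru\|.$$

This is at most $\delta\sqrt{\zeta m}\|u\|$. For $u=H^{1/2}u'$ it is at most $\delta\ell\|u'\|$. ∎

The additive model is $\hat x_0=0$, $\hat x_k=Q\hat x_{k-1}-\zeta\xi^k_{i_k}$. With $h_m=|H^{1/2}\hat x_m|_2^2$, define

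$$\hat\Gamma=\sum_{k=1}^P\Big(\mathbb E\langle\xi^k_{i_k},\hat x_{k-1}\rangle+\frac{h_{k-1}-h_P}2\Big),\qquad M=\sum_{k=1}^P\big(F(\bar w_{k-1})-F(\bar w_P)\big)\ge0.$$

**Lemma 8.** *We have $\mathbb E\Gamma=M+\hat\Gamma+O(\varepsilon s\sqrt M+\varepsilon^2s^2)$.*

*Proof.* *Step 1: decoupling.* Let $a$ be a function of $(i_j,i_k)$. At most two exchanges carry $(j,k)$ to any other pair $(j',k')$ of distinct positions. The average of $a(i_{j'},i_{k'})$ over these pairs is the constant $\mathbb Ea$. Hence

$$|\mathbb E\langle a,x_m-\mu_m\rangle|\le2\delta|a|_2.$$

Let $B$ be one of $H_{i_k}-H_{i_j}$, $D_{i_k}$ and $C_{i_k}$. Then $\|B\|\le1$, and $|B\mu_m|_2\le2\|H^{1/2}\mu_m\|$ by (3). Applying the last display to $B^\top a$ and using Lemma 7, we get

$$|\mathbb E\langle a,Bx_m\rangle|\lesssim\zeta\ell s\,|a|_2.\tag{8}$$

The same bound holds for $x_m^{jk}$, by relabelling.

*Step 2: moments of one update.* Fix $j<k$, and let $m$ and $J$ be as in Lemma 6. Write $x=x_{k-1}$, $x'=x^{jk}$, $e=\xi^j_{i_k}-\xi^j_{i_j}$ and $B=H_{i_k}-H_{i_j}$. Then

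$$x-x'=\zeta J(e+Bx_{j-1}),\qquad\hat x_{k-1}-\hat x_{k-1}^{jk}=\zeta Q^me.$$

For $a=A\xi^k_{i_k}$, the quantity $\zeta^{-1}\mathbb E\langle a,x-x'-\zeta Q^me\rangle$ equals

$$\mathbb E\langle a,(J-Q^m)e\rangle+\mathbb E\langle(J^\top-Q^m)a,Bx_{j-1}\rangle+\mathbb E\langle Q^ma,Bx_{j-1}\rangle.$$

By Lemma 6, (6) and (8), these terms are $O(\zeta s^2)$, $O(\sqrt\zeta s\eta)$ and $O(\zeta\ell s^2)$. Applying (4) to both processes gives

$$\mathbb E\langle A\xi^k_{i_k},x_{k-1}-\hat x_{k-1}\rangle=O(\zeta^2\ell s^2).\tag{9}$$

Lemma 6 and (6) also give $|x-x'-\zeta Q^me|_2\lesssim\zeta(\sqrt\zeta s+\eta)$ and $|C_{i_k}(x+x')|_2\le4\eta$. Hence

$$\mathbb E\langle x-x',C_{i_k}(x+x')\rangle=\zeta\,\mathbb E\langle Q^me,C_{i_k}(x+x')\rangle+O(\zeta^2\ell s^2).$$

The first term on the right is $O(\zeta^2\ell s^2)$ by (8). From (4) and (7) we conclude that

$$\mathbb E\langle Ax_{k-1},D_{i_k}x_{k-1}\rangle=O(\zeta^2\ell s^2).\tag{10}$$

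Expanding $\nu_k$ and using (6) and (8), we also find

$$\mathbb E\langle\nu_k,A\nu_k\rangle=\mathbb E\langle\xi^k_{i_k},A\xi^k_{i_k}\rangle+O(\zeta\ell s^2).$$

Insert these three estimates into (5), and compare with the same identity for $\hat x$. For every $m\le P$ this yields

$$|H^{1/2}x_m|_2^2=h_m+O(\zeta^2\ell^2s^2).\tag{11}$$

*Step 3: the gap.* The losses are quadratic, so the following expansion is exact:

$$\begin{aligned}\mathbb E\Gamma={}&M+\sum_k\big(\langle b_{k-1},\mu_{k-1}\rangle-\langle b_P,\mu_P\rangle\big)\\&+\sum_k\mathbb E\Big[\langle\xi^k_{i_k},x_{k-1}\rangle+\tfrac12\langle x_{k-1},H_{i_k}x_{k-1}\rangle-\tfrac12\langle x_P,Hx_P\rangle\Big].\end{aligned}$$

By (9)–(11), the second sum is $\hat\Gamma+O(\varepsilon^2s^2)$. The descent inequality gives

$$M\ge\frac\zeta2\sum_kk\|b_{k-1}\|^2\ge\frac{\zeta P^2}4\|b_P\|^2.$$

By Cauchy–Schwarz and the bound on $\|\mu_m\|$, the first sum is $O(\zeta s\sqrt{PM})$. ∎

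**Proposition 9.** *There is an absolute constant $c>0$ such that, under Assumptions 1 and 2,*

$$\zeta L\le\frac c{\sqrt P\log P}\quad\Longrightarrow\quad\mathbb E\tilde f\ge\mathbb Ef(w_P)\ \text{ for every }w_0.$$

*Proof.* We keep $L=1$. By Proposition 5(i), we may assume $\zeta(P+1)>1/12$, and hence $\zeta P\ge1/18$.

We first freeze the noise at $\bar w_P$. Put $\xi_i^*=\xi_i^{P+1}$, $\sigma=|\xi^*_{i_1}|_2$ and $\rho_k=\big(2F(\bar w_{k-1})-2F(\bar w_P)\big)^{1/2}$. The $\rho_k$ are non-increasing, and $\sum_{k\le P}\rho_k^2=2M$. Since $\langle b_P,b_r\rangle\ge0$ for all $r$, we have $\langle b_P,\bar w_{k-1}-\bar w_P\rangle\ge0$. Together with (3), this gives

$$|\xi^k_{i_1}-\xi^*_{i_1}|_2\le\|H^{1/2}(\bar w_{k-1}-\bar w_P)\|\le\rho_k,\qquad s\le\sigma+\sqrt{2M}.$$

Let $\Gamma^*$ be the value of $\hat\Gamma$ when every $\xi^k$ is replaced by $\xi^*$, and let $\kappa=1/(P-1)$. For $j\ne k$, centering gives

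$$\mathbb E\langle\xi^j_{i_j},A\xi^k_{i_k}\rangle=-\kappa\,\mathbb E\langle\xi^j_{i_1},A\xi^k_{i_1}\rangle.\tag{12}$$

The replacement changes the left side by at most $\kappa s(\rho_j+\rho_k)$. For $j=k$ it changes the same expression by at most $2s\rho_j$. Thus $\sum_k\mathbb E\langle\xi^k_{i_k},\hat x_{k-1}\rangle$ changes by at most $\zeta s\sum_j\rho_j$. By (3),

$$h_m=\zeta^2\sum_{j,k\le m}\mathbb E\langle\xi^j_{i_j},HQ^{2m-j-k}\xi^k_{i_k}\rangle$$

changes by at most $4\zeta s\sum_{j\le m}\rho_j/(m-j+1)$. For $m=P$, Chebyshev's sum inequality gives $P\sum_j\rho_j/(P-j+1)\le\ell\sum_j\rho_j$. Altogether,

$$|\hat\Gamma-\Gamma^*|\lesssim\zeta\ell s\sum_j\rho_j\lesssim\varepsilon s\sqrt M.$$

We now compute $\Gamma^*$ in an eigenbasis of $H$. Consider a coordinate in which $Q$ has eigenvalue $q\in[1-\zeta,1]$. By (12), its contributions per unit of noise variance satisfy

$$\sum_k\mathbb E[\xi^*_{i_k}\hat x_{k-1}]=\zeta\sum_{r=0}^{P-1}(1-\kappa r)q^r,\qquad\frac{h_{r+1}-h_r}2=\zeta\Big[\frac{1-q}2q^{2r}-\kappa q^r(1-q^r)\Big].$$

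Its contribution to $\Gamma^*$ per unit of variance is therefore

$$\zeta\sum_{r=0}^{P-1}\Big[q^r+\kappa q^r(1-q^r)-\kappa rq^{2r}-\frac{(r+1)(1-q)}2q^{2r}\Big].$$

Since $q^r\ge q^{2r}(1+r(1-q))$, each bracket is at least

$$q^{2r}\Big(1-\kappa r+\frac{(r-1)(1-q)}2\Big)\ge\frac12q^{2r}(1-\kappa r)\ge0.$$

Keeping the terms with $r\le(P-1)/2$, we obtain

$$\Gamma^*\ge\tfrac18\big(1-(1-\zeta)^P\big)\sigma^2\ge c_1\sigma^2,\qquad c_1=\tfrac18(1-e^{-1/18}).$$

Lemma 8 now gives $\mathbb E\Gamma\ge M+c_1\sigma^2-O(\varepsilon(M+\sigma^2))$. This is non-negative when $c$ is small enough. ∎

## 4 Worst-case instances

We show that the powers of $P$ in Propositions 5(i) and 9 cannot be improved. The variables are $(x,y)\in\mathbb R^P\times\mathbb R$, and we start from $x=0$. Here $x^{(i)}$ denotes the $i$-th coordinate and $e_i$ the $i$-th basis vector.

As in [5], each update writes into a fresh coordinate. By symmetry, $\Gamma$ is then the same for all orders. For small $P$ we use a simpler example: if $f_i(w)=\frac L2w^2$, $w_0=1$ and $\lambda>2$, then $|w_k|$ increases and $\Gamma<0$.

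### 4.1 A smooth convex instance

In this instance the fluctuations of $x$ push $y$ uphill. This is the noise-induced drift towards flatter regions studied in [18].

**Proposition 10.** *There is an absolute constant $C$ such that, whenever $\lambda\ge C/P$, some convex instance has $\Gamma<0$ for every order. In particular, $p(P,\lambda)=1$.*

*Proof.* Let $\mathcal K=\{(x,y):6\|x\|\le y\}$ and

$$\Phi(x,y)=\frac{37}{72}\operatorname{dist}((x,y),\mathcal K)^2+\frac{y^2}{72},\qquad f_i(x,y)=\Phi(x,y)-x^{(i)}+c_0.$$

The function $\Phi$ is convex, $2$-smooth, positively homogeneous of degree two, and positive away from the origin. So the $f_i$ are coercive, and they are non-negative for large $c_0$. For $y\ge0$ we have $\Phi(x,y)=u(\|x\|,y)$, where

$$u(r,Y)=\tfrac12(r-Y/6)_+^2+\tfrac12(Y/6)^2.$$

Fix $T>0$, take $\zeta=T/P$, and start from $y=\sqrt\zeta$. Define

$$R=r^2=\|x\|^2/\zeta,\qquad Y=y/\sqrt\zeta,\qquad m=\sum_ix^{(i)},\qquad h=\big(1-Y/(6r)\big)_+,$$

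with $h=0$ at $r=0$. Since $x^{(i)}=0$ when batch $i$ is visited, each update is

$$R\leftarrow(1-\zeta h)^2R+\zeta,\qquad Y\leftarrow Y+\tfrac\zeta6(hr-Y/6),\qquad m\leftarrow(1-\zeta h)m+\zeta.$$

Writing $u_k=u(r_k,Y_k)$, we also have $-\Gamma=\zeta\sum_k(u_P-u_{k-1})-m_P$.

Up to a local error $O(\zeta^2)$, the recursion is Euler's method for

$$R'=1-2hR,\qquad Y'=\tfrac16(hr-Y/6),\qquad m'=1-hm,\qquad(R,Y,m)(0)=(0,1,0).$$

This field is locally Lipschitz for $Y>0$, because $h$ vanishes near $R=0$. We have $Y'\ge-Y/36$ and $(R+Y^2)'=1-4u$, so the solution exists for all positive times. As $P\to\infty$, therefore,

$$-\Gamma\to Tu(T)-\int_0^Tu-m(T)=T\big(u(T)-\tfrac14\big)+\frac{R(T)+Y(T)^2-1}4-m(T).\tag{13}$$

For positive times $r>0$, and $(r,Y)$ follows the gradient flow of $u-\frac12\log r$. On $\{r>0\}$ this function has compact level sets and is strongly convex on bounded sets. Hence $(r,Y)$ converges exponentially to its minimizer $(1,3)$.

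At that point $u=1/4$ and $h=1/2$, so $m\to2$. As $T\to\infty$, the limit in (13) tends to $9/4-2>0$. Fix an absolute $T$ for which it is positive. Then $\Gamma<0$ at $\lambda=2T/P$ for all $P\ge P_0$, where $P_0$ is absolute. Take $C=\max\{2T,3P_0\}$. ∎

### 4.2 A least-squares instance

Here a slow variable moves a distance of order $\theta$ towards its optimum. This lowers the average loss by $O(\theta^2)$, but raises the loss due to fluctuations by an amount of order $\zeta\theta$.

**Proposition 11.** *Whenever $\lambda\ge800/\sqrt P$, some least-squares instance has $\Gamma<0$ for every order.*

*Proof.* If $P<400^2$, then $\lambda>2$ and the simple example applies. Otherwise put $\theta=1/\sqrt P$, $\zeta=400\theta$, $\alpha^2=1/(2\zeta P)$ and $a=\alpha y$. Take

$$f_i(x,y)=\tfrac12\|x-ae_i\|^2+\tfrac12(a-2)^2=\tfrac12\|x\|^2-ax^{(i)}+(a-1)^2+1.$$

These functions are coercive, and their Hessians have norm at most $1+2\alpha^2\le2$.

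Start from $a_0=1-\theta$, and write $q=1-\zeta$ and $\beta=1-1/P$. Again $x^{(i)}=0$ when batch $i$ is visited. Therefore

$$a_k=1-\theta\beta^k,\qquad x_k=qx_{k-1}+\zeta a_{k-1}e_{i_k},\qquad R_k:=\|x_k\|^2=\zeta^2\sum_{r<k}q^{2r}a_{k-1-r}^2.$$

The sequences $a_k\in[\frac12,1]$ and $R_k$ are non-decreasing, and $\sum_ix_P^{(i)}\le1$. Hence

$$-\Gamma\ge\frac12\sum_{k=0}^{P-1}(R_P-R_k)-P\theta^2-1.$$

For $P/4\le k\le P/2$ and $r<k$,

$$a_{P-1-r}^2-a_{k-1-r}^2\ge\theta\beta^{k-1-r}(1-\beta^{P-k})\ge\frac\theta6,\qquad\sum_{r<k}q^{2r}\ge\frac{1-e^{-\zeta P/2}}{2\zeta}\ge\frac2{5\zeta}.$$

So $R_P-R_k\ge\zeta\theta/15$ for at least $P/5$ values of $k$. It follows that $-\Gamma\ge P\zeta\theta/150-2=2/3$. ∎

## 5 Conclusions and further research

The running loss certifies the loss at the end of an epoch, whatever the order, exactly up to $\zeta L=\lambda_P$. In that range, the test $\tilde f\le f(w^0)$ of CMA Light places the tentative point in the initial level set, with no coercivity assumption. Reshuffling extends the guarantee to steps of order $1/(LP)$, in expectation and with a failure probability whose exponent is given by Proposition 5. Convexity does not extend this range, whereas quadratic structure does, in expectation, to almost $1/(L\sqrt P)$.

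These are worst-case thresholds, and the running loss may remain an overestimate at much larger steps on particular problems. Two questions are left open. We do not know whether the factor $\log P$ between Propositions 9 and 11 can be removed, and we have not determined the best constant in the threshold of order $1/P$.
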